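\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Too Many Ways to Improve: Characterizing the Improvement Sets that Preserve PAC Learnability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rejected individuals can improve their features in response to a classifier, finite VC dimension no longer guarantees learnability. We ask which improvement sets restore this guarantee. The answer is given by the \emph{branching number} $\kappa$, the largest number of destinations open to one agent of which none can be reached from another. For symmetric or translation-invariant improvement sets on a countable domain, we prove that every VC class is learnable with improvements if and only if $\kappa$ is finite. No assumption on the data distribution is needed. For arbitrary improvement sets, we prove the same equivalence for classes of finite Littlestone dimension $d$, with optimal worst-case sample complexity $\widetilde\Theta(\kappa d/\varepsilon^2)$. Our main tool is a structure theorem for graphs: every graph without a large induced star can be hashed into buckets of bounded independence number so that each vertex finds the bucket of each neighbor with constant probability.
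\end{abstract}

\section{Introduction}\label{sec:intro}

Published decision rules in lending, hiring and admissions tell rejected applicants what to work on. An applicant who then repays a debt or learns a skill really does change, and the decision should be judged by her new qualification. This can help the decision maker, because a qualified applicant who is wrongly rejected may still find a route to acceptance. It can also hurt. A single wrongly accepted profile, too rare to appear in any training set, may attract a large part of the population.

\citet{attias} formalized this setting as \emph{PAC learning with improvements}, in which an agent at $x$ can move anywhere in an improvement set $\Delta(x)$. They showed that a class of finite VC dimension can be unlearnable, even by improper learners. They left open how improper learnability depends on the concept class and the improvement sets. The known general guarantees require either a closure property of the class \citep{attias,sharma} or an assumption on the data distribution \citep{sharma}.

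This paper addresses the improvement-set side of that problem: \emph{for which $\Delta$ does every PAC learnable class remain learnable?} The obstruction we identify is an agent with many destinations, none reachable from another. We call the largest number of such destinations the branching number $\kappa(\Delta)$. Corollary~\ref{cor:main} shows that, for symmetric or translation-invariant $\Delta$, every VC class is learnable if and only if $\kappa(\Delta)<\infty$. This covers all improvement costs that are metrics, and all costs that depend only on the change in features. Proposition~\ref{prop:main} gives the rates. For fixed $\kappa$, the optimal worst-case error with $m$ examples and VC dimension $d$ is $\sqrt{d/m}$, up to a logarithm.

The main difficulty is that the learner must predict the labels of destinations that it selects itself, and it never observes those labels. We would like to treat a selected destination as one more exchangeable test point, but the same destination serves many different agents. We resolve this by giving agents and their destinations random tags that agree with constant probability. Proposition~\ref{prop:hash} shows that suitable tags exist in every graph without a large induced star, with no geometric assumption.

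For classes of finite Littlestone dimension, we give a second learner that needs no tags. It shows that $\kappa(\Delta)<\infty$ is the exact condition for \emph{every} $\Delta$, and its dependence on $\kappa$ is optimal. One case remains unresolved: VC classes of infinite Littlestone dimension, under improvement sets that are neither symmetric nor translation-invariant. There we prove a necessary condition and a sufficient condition, but they do not coincide.

Our results have two consequences for the design of decision rules. First, what matters for learning is the number of mutually unreachable options an agent has, and this can be small even when the improvement sets are infinite. Second, a learner should accept only a sparse subset of the profiles it believes to be qualified, and rely on the remaining qualified agents to move there.

\section{Related Work}\label{sec:related}

Work on learnability with responsive agents divides according to whether a response changes the true label. When it does not, the problem is strategic classification \citep{hardt}. There, \citet{cohen} and \citet{filmus} study when ordinary learnability survives manipulation. For adversarial perturbations, \citet{mhs} show that every VC class is learnable under every perturbation map. In these models, the label of a training point determines the loss at all of its destinations. With improvements, the loss depends on labels that the learner does not see.

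The closest works are \citet{attias} and \citet{sharma}. The former show that intersection-closed VC classes are learnable under every $\Delta$, and analyze uniformly sampled nodes of a finite graph. The latter characterize the classes that are \emph{properly} learnable under every $\Delta$. They also show that memorization learns under Euclidean balls when the distribution can be covered by few balls. We instead fix $\Delta$ and require a guarantee for all VC classes and all distributions. Our lower bound builds on the hidden negative point in Example~2 of \citet{attias}. The online version of the model is studied by \citet{sharma} and \citet{ashkezari}.

Unobserved labels of selected outputs also arise in learning from correct demonstrations \citep{joshi,hanneke}. Our Littlestone learner borrows from \citet{joshi} the idea of increasing the weight of hypotheses that reject the learner's own choice. Its experts are those of \citet{bps}. A $\sqrt{d/m}$ rate in a realizable problem appears, for a similar reason, in learning with arbitrary test examples \citep{gkkm}.

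Finally, our graph parameter is known in distributed computing as neighborhood independence \citep{be}. The tags in Proposition~\ref{prop:hash} are a form of asymmetric locality-sensitive hashing \citep{im,sl}. We are not aware of an earlier existence theorem for such hashes under this condition alone. Lemma~\ref{lem:thin} uses the equilibrium condition of the public goods game of \citet{bk}. It is a local version of the fractional domination bound of \citet{hlnt}.

\section{Problem Setting and Preliminaries}\label{sec:model}

We use the model of \citet{attias}. The learner publishes a classifier, and the agents then react to it.

\subsection{The agents}
Agents are points of a countable set $\X$, drawn from an unknown distribution $D$. None of our bounds depend on $|\X|$. We identify a classifier with the set of points it labels positive. The set $f\subseteq\X$ of qualified points is an unknown member of a known class $\Hc$.

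An agent at $x$ can move to any point of a known set $\Delta(x)\subseteq\X$. Without loss of generality, $x\in\Delta(x)$. We call $\Delta$ \emph{symmetric} if $y\in\Delta(x)$ implies $x\in\Delta(y)$. We call it \emph{translation-invariant} if $\X$ is an abelian group and $\Delta(x)=x+K$ for a fixed set $K$.

\subsection{Agents' reactions}
Given a classifier $h$, a rejected agent moves to an accepted point of $\Delta(x)$ if there is one, with ties broken adversarially. The loss is
\[
\ell(x;h,f)=\begin{cases}
\one\{x\notin f\}, & x\in h,\\
\one\{x\in f\}, & \Delta(x)\cap h=\emptyset,\\
\one\{\Delta(x)\cap h\not\subseteq f\}, & \text{otherwise.}
\end{cases}
\]
In all three cases,
\begin{equation}\label{eq:loss}
\ell(x;h,f)\le \big|(\Delta(x)\cap h)\setminus f\big|+\one\{x\in f,\ \Delta(x)\cap h=\emptyset\}.
\end{equation}

\subsection{The learner}
The learner receives $m$ independent draws from $D$, labeled by $f$, and outputs a set $h\subseteq\X$. It may use internal randomness, and $h$ need not belong to $\Hc$. The minimax risk is
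\[
R_m(\Hc,\Delta)=\inf_{\text{learners}}\ \sup_{D,\ f\in\Hc}\ \E\,\ell(x;h,f),
\]
where $x\sim D$ is a fresh agent. We say that $\Hc$ is \emph{learnable under $\Delta$} if $R_m(\Hc,\Delta)\to0$. By Markov's inequality, this is equivalent to distribution-independent improper PAC learnability with improvements.

\subsection{The branching number}
Call $x$ and $y$ \emph{adjacent}, written $x\sim y$, if $y\in\Delta(x)$ or $x\in\Delta(y)$. Every point is adjacent to itself. Let $N[x]=\{y:y\sim x\}$. A set is \emph{independent} if no two distinct points in it are adjacent. Let $\alpha(F)$ be the supremum of the sizes of independent subsets of $F$.

\begin{definition}
The \emph{branching number} and the \emph{two-sided branching number} of $\Delta$ are
\[
\kappa(\Delta)=\sup_x\alpha(\Delta(x)),\qquad \bar\kappa(\Delta)=\sup_x\alpha(N[x]).
\]
\end{definition}

Clearly $\kappa\le\bar\kappa$. For $k\ge1$, we have $\bar\kappa\le k$ exactly when the adjacency graph has no induced star with $k+1$ leaves.

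\subsection{Standard facts}
For a weight function $w$, write $w(F)=\sum_{y\in F}w(y)$. In addition to the minimax theorem and Brouwer's fixed point theorem, we use three published results.
\begin{itemize}
\item \citet{ms}: for every finite nonempty $F$ and nonnegative $w$,
\begin{equation}\label{eq:ms}
\sum_{(x,y)\in F^2:\ x\sim y}w(x)w(y)\ \ge\ \frac{w(F)^2}{\alpha(F)}.
\end{equation}
\item \citet{sauer}: a class of VC dimension at most $d$ labels $n$ points in at most $(n+1)^d$ ways.
\item \citet{littlestone}: $\Hc$ has Littlestone dimension at most $d$ if and only if some deterministic online algorithm makes at most $d$ mistakes on every sequence labeled by a member of $\Hc$. The VC dimension is at most the Littlestone dimension.
\end{itemize}

\section{The Structure of Agents' Improvement Sets}\label{sec:structure}

In this section $\X$ is finite. Suppose that the learner believes the points of a set $P$ to be qualified. Accepting all of them is dangerous, because one error in $\Delta(x)\cap P$ is enough to mislead $x$. Our first lemma thins $P$ while keeping an accepted point within reach of each of its members.

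\begin{lemma}\label{lem:thin}
For every $P\subseteq\X$ there is $w:\X\to[0,1]$, vanishing outside $P$, such that
\[
w(\Delta(x))\ge1\quad\text{for all }x\in P,\qquad w(F)\le2\alpha(F)\quad\text{for all }F\subseteq\X.
\]
If $\lambda>0$ and $h$ contains each $y$ independently with probability $1-e^{-\lambda w(y)}$, then for all $x$ and $f$,
\begin{equation}\label{eq:round}
\E_h\,\ell(x;h,f)\le\lambda\,w(\Delta(x)\setminus f)+\one\{x\in f\setminus P\}+e^{-\lambda}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:thin}. We fix one such $w$ for each $P$ and call it the \emph{thinning} of $P$. We call $h$ the \emph{rounding} of $w$.

We next need a random piece of information that an agent and its destination can each produce without knowing the other.

\begin{definition}
A \emph{$\delta$-hash} for $\Delta$ is a random pair $\omega=(c_\omega,g_\omega)$ of maps from $\X$ to $\X$ such that $c_\omega(y)\sim y$ for every $y$, and
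\[
\Pb_\omega\big(c_\omega(y)=g_\omega(z)\big)\ge\delta\qquad\text{whenever } y\in\Delta(z).
\]
\end{definition}

The map $c_\omega$ sorts destinations into buckets, and $g_\omega(z)$ is the bucket that agent $z$ inspects. The bucket $c_\omega^{-1}(a)$ lies in $N[a]$, so its independence number is at most $\bar\kappa(\Delta)$.

\begin{proposition}\label{prop:hash}
For every $k\ge1$ there is $\delta_k>0$ such that every $\Delta$ on a finite domain with $\bar\kappa(\Delta)\le k$ has a $\delta_k$-hash.
\end{proposition}

The proof is in Appendix~\ref{app:hash}. For intuition, consider a grid on which agents can change either of their two coordinates. Rows alone do not work as buckets, and neither do columns, but a random choice between the two does. The proof finds the analogues of rows and columns in an arbitrary graph. It builds a sequence of clusterings, each formed greedily from the largest clusters that cut across all earlier ones. Two such clusterings must lead in nearly non-adjacent directions, since otherwise an earlier cluster could have been larger. If no hash existed, the sequence would continue until some point had $k+1$ pairwise non-adjacent neighbors.

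\section{The Learner's Policy}\label{sec:learner}

We now turn these structural results into learners. All proofs for this section are in Appendix~\ref{app:learner}. We first reduce to finite domains. For $F\subseteq\X$, let $\Hc_F=\{f\cap F:f\in\Hc\}$ and $\Delta_F(x)=\Delta(x)\cap F$, both on the domain $F$.

\begin{lemma}\label{lem:finite}
$R_{2m}(\Hc,\Delta)\le\frac1{m+1}+\sup_{F}R_m(\Hc_F,\Delta_F)$, where $F$ ranges over finite nonempty subsets of $\X$.
\end{lemma}

By \eqref{eq:round}, the learner needs a set $P$ that contains most qualified agents and whose thinning offers a typical agent little unqualified weight. We start with the simpler case of Littlestone classes.

\begin{lemma}\label{lem:little}
Let $\X$ be finite, $\kappa(\Delta)\le k$, and let $\Hc$ have Littlestone dimension at most $d$, where $d\ge1$. For $m\ge2$,
\[
R_m(\Hc,\Delta)\le\frac1m+4\sqrt{\frac{2kd\,\ln(m)\ln(8m+4)}{m}}.
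\]
\end{lemma}

This learner takes $P$ to be the set of points that nearly all of its weighted experts accept. For each training agent it samples a destination, and rewards the experts that reject it. If these destinations were often unqualified, the correct expert would gain more weight than the whole pool can hold.

The sampled destinations are chosen adaptively, so this argument needs a mistake bound, which a VC class may not have. For VC classes we use the hash instead.

\begin{lemma}\label{lem:vc}
Let $\X$ be finite, $\bar\kappa(\Delta)\le k$, and let $\Hc$ have VC dimension at most $d$. If $\Delta$ has a $\delta$-hash, then for $n\ge2$,
\[
R_{2n}(\Hc,\Delta)\le\frac1n+\frac8\delta\sqrt{2k\,\xi\ln n},\qquad\text{where }\ \xi=\frac{d\log_2(2n+1)+2}{n}.
\]
\end{lemma}

By the minimax theorem, the learner may assume a prior on $(D,f)$. It replaces half of its examples by their tags. To assess a point $y$, it asks how likely $y$ would be to be unqualified \emph{if the next agent carried the tag of $y$}. Since the tags are exchangeable, most qualified agents pass this test. Since an agent who can reach $y$ carries that tag with constant probability, the test also accounts for the agents who will actually move to $y$.

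Lastly, we bound what any learner can achieve when agents branch.

\begin{lemma}\label{lem:lower}
Let an independent set $Y$ be partitioned into sets $Y_{b,t}$ of size $k$, for $b\in[d]$ and $t\in[s]$, where $sk\ge2$. Suppose that there are distinct points $z_{b,t}\notin Y$ with $Y_{b,t}\subseteq\Delta(z_{b,t})$. Suppose also that $\Hc$ contains every set obtained from $Y$ by deleting one point from each block $Y_b=\bigcup_tY_{b,t}$. Then
\[
R_m(\Hc,\Delta)\ge\frac1{2s}\Big(1-\frac{m}{2sd(sk-1)}\Big).
\]
\end{lemma}

Independence makes thinning impossible here. Each qualified point must itself be accepted, and accepting the unseen points exposes the agents $z_{b,t}$ to the deleted ones.

\section{Effects of Improvement on Learnability}\label{sec:main}

We can now state our main result, which is proved in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:main}
There is an absolute constant $C$, and for each $k$ a constant $C_k$, such that the following hold for all integers $k,d\ge1$ and $m\ge2$.
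\begin{itemize}
\item[(i)] If $\kappa(\Delta)=\infty$, there is a class $\Hc$ of VC and Littlestone dimension at most $2$ whose minimax risk is at least $1/4$ at every sample size.
\item[(ii)] If $\bar\kappa(\Delta)\le k$ and $\Hc$ has VC dimension at most $d$, then $R_m(\Hc,\Delta)\le C_k\sqrt{d/m}\,\ln m$.
\item[(iii)] If $\kappa(\Delta)\le k$ and $\Hc$ has Littlestone dimension at most $d$, then $R_m(\Hc,\Delta)\le C\sqrt{kd/m}\,\ln m$.
\item[(iv)] If $m\ge kd$, there are a symmetric $\Delta$ with $\kappa(\Delta)=k$ and a class $\Hc$ of VC and Littlestone dimension $d$ such that $R_m(\Hc,\Delta)\ge\frac1{10}\sqrt{kd/m}$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:main}
Let $\Delta$ be an improvement function on a countable domain.
\begin{enumerate}
\item If $\Delta$ is symmetric or translation-invariant, then every class of finite VC dimension is learnable under $\Delta$ if and only if $\kappa(\Delta)<\infty$.
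\item For arbitrary $\Delta$, every class of finite Littlestone dimension is learnable under $\Delta$ if and only if $\kappa(\Delta)<\infty$.
\end{enumerate}
\end{corollary}

There are thus only two regimes for a symmetric or translation-invariant $\Delta$. Either some class of dimension at most two is unlearnable, or every VC class is learnable to expected error $\varepsilon$ from $\widetilde O(d/\varepsilon^2)$ examples, with a constant depending only on $\kappa$. By part (iv), the usual realizable bound of order $d/\varepsilon$ cannot be recovered in general, even when $\kappa=1$.

\subsection{Illustrations}

\paragraph{Metric costs.} If $\Delta(x)$ is the closed ball of radius $r$ in a metric space, then $\kappa$ is the largest number of points in one such ball with pairwise distances greater than $r$. For example, let agents change at most $r$ of $n$ categorical features, each with infinitely many values. Every improvement set is a union of $\binom nr$ cliques, so $\kappa\le\binom nr$ and all VC classes are learnable. In contrast, take unit balls in the finitely supported rational sequences with the Euclidean norm. The coordinate vectors show that $\kappa=\infty$.

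\paragraph{One-directional effort.} Let $\X=\mathbb Q^n$ with $n\ge2$ and $\Delta(x)=x+K$. Consider three nested sets $K$.
\begin{itemize}
\item If an agent can raise one feature by at most $1$, then $\kappa=n$.
\item If she can split a total increase of $1$ among the features, then the points $x+(t,1-t,0,\dots,0)$ with $0\le t\le1$ are independent, so $\kappa=\infty$.
\item If she can move anywhere in the unit $\ell_1$ ball, then $\kappa\le3^n$ by comparing volumes.
\end{itemize}
Every VC class is learnable in the first and third cases, but not in the second. Giving agents more options can therefore either destroy or restore learnability.

\section{Conclusion and Future Work}\label{sec:conclusion}

We showed that a symmetric or translation-invariant improvement function preserves PAC learnability exactly when its branching number is finite. For Littlestone classes the same condition is exact for all improvement functions, and we determined the worst-case rate up to a logarithm.

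Our analysis has several limits. For VC classes, it does not decide the case $\kappa<\infty=\bar\kappa$. A concrete open instance lets each node of an infinite binary tree move to any of its ancestors. The constant $C_k$ from our proof is triply exponential in $k$, while the lower bound grows as $\sqrt k$. A better $\delta_k$ in Proposition~\ref{prop:hash} would directly reduce this gap. Finally, our learners are not computationally efficient, and uncountable domains would need an argument to replace Lemma~\ref{lem:finite}.

\appendix
\section{Supplementary Material}

\subsection{Proofs for Section~\ref{sec:structure}}

\subsubsection{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

If $P$ is empty, take $w=0$. Otherwise, Brouwer's theorem gives $w\in[0,1]^P$, which we extend by zero, such that
\[
w(x)=\max\big\{0,\ 1-w(\Delta(x)\setminus\{x\})\big\}\qquad\text{for all }x\in P.
\]
Hence $w(\Delta(x))\ge1$ on $P$, with equality whenever $w(x)>0$. In any adjacent pair, one point lies in the improvement set of the other. So for nonempty $F$, \eqref{eq:ms} gives
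\[
\frac{w(F)^2}{\alpha(F)}\le2\sum_{x\in F}w(x)\,w(\Delta(x))=2w(F),
\]
and thus $w(F)\le2\alpha(F)$.

The rounding contains $y$ with probability at most $\lambda w(y)$. For $x\in P$, it misses $\Delta(x)$ with probability $e^{-\lambda w(\Delta(x))}\le e^{-\lambda}$. Taking expectations in \eqref{eq:loss} proves \eqref{eq:round}. \qed

\subsubsection{Proof of Proposition~\ref{prop:hash}}\label{app:hash}

Let $\gamma_1=1$ and $\gamma_{r+1}=\gamma_r^4/(128k)$. Set
\[
\gamma=\gamma_{k+2},\qquad M=\lceil2/\gamma^2\rceil,\qquad \varepsilon=\frac{\gamma}{3(k+2)^2},\qquad \delta=\delta_k=\frac{\varepsilon^{M+2}}{4M}.
\]
Suppose that there is no $\delta$-hash. By the minimax theorem for finite games, there is a random pair $(Z,Y)$ with $Y\in\Delta(Z)$ such that
\begin{equation}\label{eq:nohash}
\Pb\big(c(Y)=g(Z)\big)<\delta\quad\text{for all maps $c,g$ with $c(y)\sim y$ for every $y$.}
\end{equation}
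We will find $k+1$ independent points in one neighborhood, contradicting $\bar\kappa(\Delta)\le k$.

Let $\pi$ be the law of $Y$, and let $\mu_z$ be its law given $Z=z$. All measures on $\X$ below are nonnegative and vanish outside the support of $\pi$. Write $|\rho|$ for the total mass of $\rho$, and
\[
\langle\nu,\rho\rangle=\sum_{y:\ \pi(y)>0}\frac{\nu(y)\rho(y)}{\pi(y)}.
\]
A \emph{clustering} is a finite sequence $(\rho_t)$ of nonzero measures that sum to $\pi$, where each $\rho_t$ is supported in some neighborhood $N[a_t]$. To \emph{draw a label} for $y$ means to choose the index $t$ with probability $\rho_t(y)/\pi(y)$.

Every clustering satisfies
\begin{equation}\label{eq:spread}
\E\,\max_t\,\langle\mu_Z,\rho_t\rangle<\delta.
\end{equation}
To see this, draw a label $t$ for each $y$ in the support of $\pi$ and set $c(y)=a_t$. Set $c(y)=y$ elsewhere. Let $g(z)=a_t$ for an index $t$ maximizing $\langle\mu_z,\rho_t\rangle$. The average of $\Pb(c(Y)=g(Z))$ over $c$ is at least the left side of \eqref{eq:spread}, and \eqref{eq:nohash} applies to every realization of $c$.

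\paragraph{Step 1: Constructing $M$ clusterings.}
We build clusterings $(\rho_{j,t})_t$ for the levels $j=1,\dots,M$ in order. Call a measure $\rho$ \emph{$j$-admissible} if it is supported in some $N[a]$ and
\begin{equation}\label{eq:adm}
\langle\rho,\rho_{i,t}\rangle\le\varepsilon^j|\rho|\qquad\text{for all $i<j$ and all $t$.}
\end{equation}
Start from the residual $\pi_{j,1}=\pi$. While $|\pi_{j,t}|>\varepsilon$, let $\rho_{j,t}$ have maximum mass among the $j$-admissible measures $\rho\le\pi_{j,t}$, and set $\pi_{j,t+1}=\pi_{j,t}-\rho_{j,t}$. The maximum exists by compactness. We call these clusters and their indices \emph{regular}. When the loop ends, split the residual into point masses and append them to the sequence. These last clusters have total mass at most $\varepsilon$.

We check that the loop ends. Suppose $|\pi_{j,t}|>\varepsilon$, and let $\varphi=\pi_{j,t}/\pi$, a function with values in $[0,1]$. Since $\E|\varphi\mu_Z|=|\pi_{j,t}|>\varepsilon$, we have $|\varphi\mu_Z|\ge\varepsilon/2$ with probability greater than $\varepsilon/2$. By \eqref{eq:spread} and Markov's inequality,
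\[
\Pb\Big(\langle\mu_Z,\rho_{i,t'}\rangle>\tfrac12\varepsilon^{j+1}\text{ for some $i<j$ and some $t'$}\Big)\le\frac{2M\delta}{\varepsilon^{M+1}}=\frac\varepsilon2 .
\]
So some $z$ in the support of $Z$ satisfies the first event and avoids the second. The measure $\Pb(Z=z)\,\varphi\mu_z$ is then at most $\pi_{j,t}$, is supported in $N[z]$, and satisfies \eqref{eq:adm}. Its mass is at least $\Pb(Z=z)\,\varepsilon/2$. As $Z$ has finite support, each iteration removes at least a fixed positive mass.

\paragraph{Step 2: A random configuration.}
Make the following draws, each with fresh randomness.
\begin{itemize}
\item Draw a point $v$ from $\pi$. For each level $j$, draw a level-$j$ label $T_j$ for $v$.
\item For each level $j$, draw a point $u_j$ from $\rho_{j,T_j}/|\rho_{j,T_j}|$.
\item For each $i<j$, draw a level-$i$ label $T_{ij}$ for $u_j$.
\end{itemize}
Let $\mathcal V=(v,T_1,\dots,T_M)$. Given $\mathcal V$, the blocks $U_j=(u_j,(T_{ij})_{i<j})$ are independent across $j$, and the law of $U_j$ depends only on $T_j$. Also,
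\[
\Pb(T_i=t)=|\rho_{i,t}|,\qquad \Pb(T_i=t,\ T_j=s)=\langle\rho_{j,s},\rho_{i,t}\rangle\quad(i\ne j).
\]
For $i<j$, define the event
\[
A_{ij}=\{u_j\sim v\ \text{ and }\ T_{ij}\ge T_i\}.
\]
The second condition says that $u_j$ was drawn from mass still available when the level-$i$ cluster of $v$ was chosen.

\paragraph{Step 3: On $A_{ij}$, the points $u_i$ and $u_j$ are rarely adjacent.}
We claim that
\begin{equation}\label{eq:nonadj}
\Pb\big(A_{ij}\text{ and }u_i\sim u_j\big)\le4\varepsilon\qquad\text{for all }i<j.
\end{equation}
Condition on $T_i=t$ and $u_i=a$, where $t$ is regular. Let $\varphi=\pi_{i,t}/\pi$. Then $\varphi(y)$ is the probability that a level-$i$ label of $y$ is at least $t$. For each regular level-$j$ index $s$, put $\sigma_s=\one_{N[a]}\,\varphi\,\rho_{j,s}$. Given also $T_j=s$, the probability that $u_j\sim a$ and $T_{ij}\ge t$ is $|\sigma_s|/|\rho_{j,s}|$.

Let $\mathcal S$ be the set of regular $s$ for which this ratio exceeds $\varepsilon$, and let $\sigma=\sum_{s\in\mathcal S}\sigma_s$. For every $i'<j$ and every $t'$, admissibility of the $\rho_{j,s}$ gives
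\begin{equation}\label{eq:sat}
\langle\sigma,\rho_{i',t'}\rangle\le\sum_{s\in\mathcal S}\langle\rho_{j,s},\rho_{i',t'}\rangle\le\varepsilon^j\sum_{s\in\mathcal S}|\rho_{j,s}|\le\varepsilon^{j-1}|\sigma|.
\end{equation}
Since $j-1\ge i$ and $\sigma$ is supported in $N[a]$, the measure $\sigma$ is $i$-admissible. Moreover, $\sigma\le\varphi\pi=\pi_{i,t}$. The greedy choice of $\rho_{i,t}$ therefore implies $|\sigma|\le|\rho_{i,t}|$.

Given $T_i$, the point $u_i$ is independent of $T_j$. Using \eqref{eq:sat} with $(i',t')=(i,t)$, we get
\[
\Pb(T_j\in\mathcal S\mid T_i=t,\ u_i=a)=\frac{\sum_{s\in\mathcal S}\langle\rho_{j,s},\rho_{i,t}\rangle}{|\rho_{i,t}|}\le\varepsilon^{j-1}\le\varepsilon.
\]
Regular indices outside $\mathcal S$ contribute at most $\varepsilon$ to the conditional probability of the event in \eqref{eq:nonadj}. Finally, the probability that $T_i$ or $T_j$ is not regular is at most $2\varepsilon$. This proves \eqref{eq:nonadj}.

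\paragraph{Step 4: The event $A_{ij}$ is rarely unlikely.}
Let $p_{ij}=\Pb(A_{ij}\mid\mathcal V)$. We claim that
\begin{equation}\label{eq:anti}
\Pb(p_{ij}\le\theta)\le2k\theta\qquad\text{for all $i<j$ and $\theta>0$.}
\end{equation}
Condition on $T_j=s$. The pairs $(v,T_i)$ and $(u_j,T_{ij})$ are then independent with a common law $\nu$. Their first coordinates lie in the support of $\rho_{j,s}$, which has independence number at most $k$. We have $p_{ij}=p(v,T_i)$, where
\[
p(y,t)=\nu\{(y',t'):y'\sim y,\ t'\ge t\}.
\]
Let $Q=\{(y,t):p(y,t)\le\theta\}$. Consider the probability that two independent draws from $\nu$ both lie in $Q$ and have adjacent first coordinates. By \eqref{eq:ms}, applied to the first marginal of $\nu$ restricted to $Q$, it is at least $\nu(Q)^2/k$. One of the two labels is always at least the other, so it is also at most $2\theta\,\nu(Q)$. Hence $\nu(Q)\le2k\theta$, and averaging over $s$ proves \eqref{eq:anti}.

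\paragraph{Step 5: Many events $A_{ij}$ occur together.}
Draw levels $J_1,\dots,J_{k+2}$ uniformly from $[M]$, independently of each other and of the configuration. Let $B_r$ be the event that $J_1>\dots>J_r$ and that $A_{J_{l'}J_l}$ holds for all $l<l'\le r$. We show by induction that $\Pb(B_r)\ge\gamma_r$. This is trivial for $r=1$.

Suppose that it holds for some $r\le k+1$. Let $B'_r$ be the event $B_r$ with $J_{r+1}$ in place of $J_r$. Given the configuration and $J_1,\dots,J_{r-1}$, the events $B_r$ and $B'_r$ are independent and equally likely. By Jensen's inequality, $\Pb(B_r\cap B'_r)\ge\gamma_r^2$. By symmetry between $J_r$ and $J_{r+1}$, the event $G=B_r\cap B'_r\cap\{J_r>J_{r+1}\}$ satisfies
\[
\Pb(G)\ge\tfrac12\big(\gamma_r^2-1/M\big)\ge\gamma_r^2/4.
\]
Now $B_{r+1}=G\cap A_{J_{r+1}J_r}$. For fixed decreasing levels, $G$ is determined by $\mathcal V$ and the blocks $U_{J_1},\dots,U_{J_{r-1}}$, while $A_{J_{r+1}J_r}$ is determined by $\mathcal V$ and $U_{J_r}$. The two events are therefore independent given $\mathcal V$ and the levels. Applying \eqref{eq:anti} with $\theta=\Pb(G)/(4k)$,
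\[
\Pb(B_{r+1})=\E\big[\one_G\;p_{J_{r+1}J_r}\big]\ge\theta\big(\Pb(G)-2k\theta\big)=\frac{\Pb(G)^2}{8k}\ge\frac{\gamma_r^4}{128k}=\gamma_{r+1}.
\]

\paragraph{Step 6: The contradiction.}
By \eqref{eq:nonadj}, the probability that $B_{k+2}$ holds and some two of $u_{J_1},\dots,u_{J_{k+2}}$ are adjacent is at most $\binom{k+2}2\cdot4\varepsilon<\gamma$. Since $\Pb(B_{k+2})\ge\gamma$, there is an outcome in $B_{k+2}$ in which these points are pairwise non-adjacent, and in particular distinct. For each $l\le k+1$, the event $A_{J_{k+2}J_l}$ gives $u_{J_l}\sim v$. Thus $\alpha(N[v])\ge k+1$, a contradiction. \qed

\subsection{Proofs for Section~\ref{sec:learner}}\label{app:learner}

\subsubsection{Proof of Lemma~\ref{lem:finite}}

Identify $\X$ with a subset of $\mathbb N$. Let $F$ be the set of points of $\X$ that do not exceed the largest of the first $m$ examples. By exchangeability, $\E\,D(\X\setminus F)\le1/(m+1)$.

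Among the remaining $m$ examples, replace each one that falls outside $F$ by a copy of the very first example. Given the first half, this is an independent sample from a distribution $D'$ on $F$ with $D'(x)\ge D(x)$ for all $x\in F$. Run a minimax learner for $(\Hc_F,\Delta_F)$ on it, and publish its output $h\subseteq F$. Each $x\in F$ has the same loss in the restricted and the original problem. So the risk under $D$ is at most the restricted risk under $D'$ plus $D(\X\setminus F)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:little}}

Set
\[
\lambda=\ln m,\qquad \Lambda=d\ln(8m+4),\qquad \eta=\sqrt{\frac{\Lambda}{2k\lambda m}},\qquad \beta=2k\lambda\eta.
\]
The claimed bound is $1/m+4\beta$, so we may assume $\beta\le1$.

The learner reads the examples $x_1,\dots,x_m$ in order. In round $t$ it may also draw a destination $y_t$. Fix an online algorithm for $\Hc$ with mistake bound $d$, defined arbitrarily on inconsistent histories. An \emph{expert} is a string $e\in\{0,1,*\}^m$ with at most $d$ entries other than $*$. There are at most $(2m+1)^d$ experts. Each runs its own copy of the online algorithm. At the end of round $t$, it feeds that copy $(x_t,1)$ if $e_t=1$, and $(y_t,0)$ if $e_t=0$ and $y_t$ was drawn. Let $h_{e,t}$ be its classifier at the start of round $t$.

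All experts start with weight $1$. Round $t$ has three steps.
\begin{enumerate}
\item Let $q_t(y)$ be the weighted fraction of experts with $y\notin h_{e,t}$. Let $w_t$ be the thinning of $P_t=\{y:q_t(y)\le\eta\}$.
\item Read $x_t$ and its label. Draw $y_t=y$ with probability $w_t(y)/(2k)$ for each $y\in\Delta(x_t)$, and draw nothing with the remaining probability. This is possible because $w_t(\Delta(x_t))\le2k$.
\item Multiply the weight of each expert $e$ by
\[
1+\beta\,\one\{y_t\text{ is drawn and }y_t\notin h_{e,t}\}-\tfrac12\,\one\{x_t\in f\setminus h_{e,t}\}.
\]
\end{enumerate}
The learner outputs the rounding of $w_t$ for a uniformly random $t\in[m]$.

Let $A$ be the number of rounds with $x_t\in f\setminus P_t$. Let $B$ be the number of rounds in which some $y_t\notin f$ is drawn. Every drawn $y_t$ lies in $P_t$, so round $t$ multiplies the total weight by at most $1+\beta\eta-\frac\eta2\one\{x_t\in f\setminus P_t\}$. The final total weight is therefore at most
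\[
(2m+1)^d\exp(\beta\eta m-\eta A/2).
\]

Define one expert $e$ round by round. Put $e_t=0$ if $y_t$ is drawn and lies in $h_{e,t}\setminus f$. Otherwise, put $e_t=1$ if $x_t\in f\setminus h_{e,t}$. In all other rounds put $e_t=*$. Every example fed to this copy is correctly labeled and is a mistake, so at most $d$ entries differ from $*$. In those rounds the multiplier of $e$ is at least $1/2$. In the other rounds it is at least $1$, and it equals $1+\beta$ if some $y_t\notin f$ is drawn. Its final weight is thus at least
\[
2^{-d}(1+\beta)^{B-d}\ge4^{-d}\exp(\beta B/2).
\]

Comparing the two bounds gives $\eta A/2+\beta B/2\le\Lambda+\beta\eta m$. Dividing by $\eta m/2$,
\[
\frac{A+2k\lambda B}{m}\le\frac{2\Lambda}{\eta m}+2\beta=4\beta.
\]
The example $x_t$ is independent of $(P_t,w_t)$, and $2k\,\E B=\sum_t\E\,w_t(\Delta(x_t)\setminus f)$. By \eqref{eq:round}, the risk is at most $\E[A+2k\lambda B]/m+e^{-\lambda}\le4\beta+1/m$. \qed

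\subsubsection{Proof of Lemma~\ref{lem:vc}}

There are finitely many deterministic learners, and the risk is linear in a mixture of them. By the minimax theorem, it suffices to fix a finitely supported prior on $(D,f)$ and give a learner, depending on that prior, whose average risk satisfies the bound. All probabilities below include the prior. Set $\lambda=\ln n$ and $\eta=\sqrt{\xi/(2k\lambda)}$.

\paragraph{The learner.}
Let $S$ be the first $n$ labeled examples. Let $x_1,\dots,x_{n-1}$ be the next $n-1$ examples, and let $x_n$ be the test agent. For each $i\le n$, draw an independent copy $\omega_i$ of the hash and an independent fair coin. Define the \emph{tag}
\[
L_i=\begin{cases}(\omega_i,\ c_{\omega_i}(x_i))&\text{on heads,}\\ (\omega_i,\ g_{\omega_i}(x_i))&\text{on tails.}\end{cases}
\]
The learner keeps only $I=(S,L_1,\dots,L_{n-1})$. For each point $y$ and each possible tag $L$, it computes
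\[
q(y,L)=\Pb(y\notin f\mid I,\ L_n=L),
\]
with $q(y,L)=0$ if the conditioning event has probability zero. It then forms
\[
P=\Big\{y:\ \Pb_\omega\big(q(y,(\omega,c_\omega(y)))>\eta\big)\le\delta/2\Big\},
\]
where $\omega$ is a fresh copy of the hash. It outputs the rounding of the thinning $w$ of $P$. Both $P$ and $w$ are functions of $I$. We bound the first two terms of \eqref{eq:round} at $x=x_n$.

\paragraph{Most qualified agents lie in $P$.}
Using fresh randomness, draw $f'$ from the conditional law of $f$ given $(S,L_1,\dots,L_n)$. Then $f'$ agrees with $f$ on $S$. This conditional law is symmetric in the tags, so the joint law of $(f,f',x_1,\dots,x_n)$ is invariant under permutations of the $x_i$. Hence
\begin{equation}\label{eq:exch}
\E\big[\one\{x_n\in f\}\,q(x_n,L_n)\big]=\Pb(x_n\in f\setminus f')=\frac1n\,\E\sum_{i=1}^n\one\{x_i\in f\setminus f'\}\le\frac{\E W}n.
\end{equation}
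Here $W$ is the largest number of disagreements with $f$ on $x_1,\dots,x_n$ among the members of $\Hc$ that agree with $f$ on $S$.

We bound $W$ by the usual symmetrization. Fix $(D,f)$. For each $i$ independently, swap $x_i$ with the $i$th point of $S$ with probability $1/2$. This preserves the law of the $2n$ points. A fixed labeling of these points has no disagreement in the first half and at least $t$ in the second with probability at most $2^{-t}$. So $\Pb(W\ge t)\le\min\{1,(2n+1)^d2^{-t}\}$. Summing over $t\ge1$ gives $\E W\le d\log_2(2n+1)+2=n\xi$.

The hash $\omega_n$ and the last coin are independent of $(I,f,x_n)$. Given $(I,f,x_n)$ with $x_n\notin P$, the probability that the coin is heads and $q(x_n,L_n)>\eta$ is therefore at least $\delta/4$. By \eqref{eq:exch},
\begin{equation}\label{eq:cover}
\Pb(x_n\in f\setminus P)\le\frac{4\xi}{\delta\eta}.
\end{equation}

\paragraph{Agents are offered little unqualified weight.}
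For a tag $L=(\omega,a)$, let
\[
\Gamma(L)=\{y:\ c_\omega(y)=a,\ \ q(y,L)\le\eta\}.
\]
This set lies in $N[a]$, so $w(\Gamma(L))\le2k$ by Lemma~\ref{lem:thin}. Conditioning on $(I,L_n)$ gives
\begin{equation}\label{eq:bucket}
\E\,w(\Gamma(L_n)\setminus f)=\E\sum_{y\in\Gamma(L_n)}w(y)\,q(y,L_n)\le2k\eta.
\end{equation}

Now condition instead on $(I,f,x_n)$, and fix $y\in P\cap\Delta(x_n)$. By the hash property, $g_{\omega_n}(x_n)=c_{\omega_n}(y)$ with probability at least $\delta$. Since $y\in P$, we have $q(y,(\omega_n,c_{\omega_n}(y)))>\eta$ with probability at most $\delta/2$. If the first event occurs, the second does not, and the coin is tails, then $y\in\Gamma(L_n)$. This has probability at least $\delta/4$. We multiply by $w(y)$, sum over the unqualified $y\in P\cap\Delta(x_n)$, and use \eqref{eq:bucket} to obtain
\begin{equation}\label{eq:poison}
\E\,w(\Delta(x_n)\setminus f)\le\frac4\delta\,\E\,w(\Gamma(L_n)\setminus f)\le\frac{8k\eta}{\delta}.
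\end{equation}

By \eqref{eq:round}, \eqref{eq:cover} and \eqref{eq:poison}, the average risk is at most
\[
\frac{8k\lambda\eta}{\delta}+\frac{4\xi}{\delta\eta}+e^{-\lambda}=\frac8\delta\sqrt{2k\,\xi\ln n}+\frac1n,
\]
as claimed. \qed

\subsubsection{Proof of Lemma~\ref{lem:lower}}

Let $n=sk$ and $p=1/(2s)$. Choose $a_b\in Y_b$ uniformly and independently for each $b$, and let $f=Y\setminus\{a_1,\dots,a_d\}$. Let $D$ spread mass $p$ uniformly on $f$ and mass $1-p$ uniformly on the points $z_{b,t}$. Each point of $f$ has mass $p/(d(n-1))$, and each $z_{b,t}$ has mass at least $p/d$.

Two kinds of agent incur loss $1$.
\begin{itemize}
\item Every $y\in f\setminus h$ does, because independence gives $\Delta(y)\cap f=\{y\}$.
\item If $a_b\in h\cap Y_{b,t}$, then $z_{b,t}$ does. It is either accepted while unqualified, or it can move to $a_b$.
\end{itemize}

Condition on the sample and on $h$. All consistent targets have the same likelihood, so $a_b$ is uniform on the set $U_b$ of points of $Y_b$ that are absent from the sample. With $\theta_b=|h\cap U_b|/|U_b|$, block $b$ contributes expected risk at least
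\[
\frac pd\Big(\theta_b+(1-\theta_b)\frac{|U_b|-1}{n-1}\Big)\ge\frac pd\cdot\frac{|U_b|-1}{n-1}.
\]
The expected number of examples in $Y$ is $mp$, so $\E\sum_b(|U_b|-1)\ge d(n-1)-mp$. The average risk is therefore at least $p\big(1-\frac{mp}{d(n-1)}\big)$, which is the stated bound. \qed

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsubsection{Proof of Proposition~\ref{prop:main}}

\emph{Part (i).} For $n=2,3,\dots$, choose a point $z_n$ and an independent set $Y_n\subseteq\Delta(z_n)$ of size $n$, disjoint from the earlier sets. This is possible because $\kappa(\Delta)=\infty$ and only finitely many points have been used. Independence forces $z_n\notin Y_n$. Let
\[
\Hc=\{Y_n\setminus\{a\}:\ n\ge2,\ a\in Y_n\}.
\]
An online algorithm can predict $\emptyset$ until its first mistake, which reveals $n$. It can then predict $Y_n$ until its second mistake, which reveals $a$. So both dimensions of $\Hc$ are at most $2$. For any $m\ge1$, apply Lemma~\ref{lem:lower} to $Y_{m+1}$ with $s=d=1$. It gives $R_m(\Hc,\Delta)\ge1/4$.

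\emph{Parts (ii) and (iii).} Restricting to a finite subset does not increase $\kappa$, $\bar\kappa$, or either dimension. Also, $R_m$ is nonincreasing in $m$. For $m\ge8$, part (ii) follows from Lemma~\ref{lem:finite}, Proposition~\ref{prop:hash}, and Lemma~\ref{lem:vc} with $n=\lfloor m/4\rfloor$. This gives $C_k=O(\sqrt k/\delta_k)$. Part (iii) follows from Lemma~\ref{lem:finite} and Lemma~\ref{lem:little} at sample size $\lfloor m/2\rfloor$. Smaller values of $m$ are absorbed into the constants.

\emph{Part (iv).} Let $s=\lceil\sqrt{2m/(kd)}\,\rceil$, so that $2\le s\le(1+\sqrt2)\sqrt{m/(kd)}$. Let $\X$ be a disjoint union of $ds$ stars with $k$ leaves each, and let $\Delta(x)$ be the closed neighborhood of $x$. Then $\Delta$ is symmetric and $\kappa(\Delta)=k$. Let $Y$ be the set of leaves, and let $\Hc$ consist exactly of the sets in Lemma~\ref{lem:lower}.

This class shatters a set with one point from each block. Predicting $Y$ minus the known deletions makes at most $d$ mistakes. So both dimensions equal $d$. Since $2sd(sk-1)\ge s^2kd\ge2m$, the lemma gives
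\[
R_m(\Hc,\Delta)\ge\frac1{4s}\ge\frac1{10}\sqrt{\frac{kd}m},
\]
which completes the proof. \qed

\subsubsection{Proof of Corollary~\ref{cor:main}}

If $\Delta$ is symmetric, then $N[x]=\Delta(x)$ and $\bar\kappa=\kappa$. If $\Delta(x)=x+K$, then $N[x]=(x+K)\cup(x-K)$. The reflection $y\mapsto2x-y$ preserves adjacency and exchanges these two sets, so $\bar\kappa\le2\kappa$. The first statement now follows from parts (i) and (ii) of Proposition~\ref{prop:main}. The second follows from parts (i) and (iii). \qed

\end{document}
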